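\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assmpt}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Optimal Rates for Decentralized Learning of\\ Generalized Quantal Response Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how quickly agents who see only their own actions and payoffs can learn to play a Generalized Quantal Response Equilibrium (GQRE) of a strongly monotone game. For smooth penalties and a fully mixed equilibrium, \citet{zhao} bound a smoothed gap by $O(\log T/T)$ after $T$ simulator calls, which is $\tilde O(n^{-1/4})$ after $n$ plays. In that setting we obtain $e^{-\Omega(T)}$ and $O(1/n)$, for their gap and for the Nash gap. Our guarantee also covers nonsmooth penalties and equilibria on the boundary. With $d$ actions in total, the profile used at play $n$ has expected Nash gap $O(d\,n^{-2/3})$, and rate $1/n$ is attainable whenever no unused action ties with the used ones. We prove matching lower bounds for noisy payoffs, valid even for centralized learners. In particular, for smooth penalties a single such tie changes the local minimax rate from $1/n$ to $n^{-2/3}$.
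\end{abstract}

\section{Introduction}

Humans and algorithms that interact repeatedly seldom play exact best responses. Quantal Response Equilibrium \citep{mckelvey} models this by letting better actions be chosen more often. In the generalization of \citet{zhao}, called GQRE, every agent trades expected utility against a convex penalty of its own choosing. Such a model is more convincing if agents can reach its equilibrium from their own experience, and do so in few plays.

The main theorem of \citet[Theorem 3.1]{zhao} addresses this with a smoothened Frank--Wolfe method. It assumes Lipschitz gradients, a Lipschitz Jacobian with negative definite symmetric part, and a fully mixed equilibrium. It bounds a smoothed gap by $O(\log T/T)$ after $T$ simulator calls, which consume $\Theta(T^4)$ plays. Accuracy $\epsilon$ therefore costs $\tilde O(1/\epsilon)$ calls and $\tilde O(1/\epsilon^4)$ plays. The assumptions leave out two cases that motivate GQRE: the entropy, whose gradient is unbounded, and penalties under which some actions go unused.

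Unused actions create a real difficulty. An agent has to keep trying an action to know that it should stay unused, and each trial moves it away from equilibrium. We show that the cost of this conflict is governed by the action's equilibrium probability $\pi_a^*$ and by its slack $\delta_a$, the amount by which its marginal perturbed utility falls short of the best one.

Our contributions are three-fold. (i) Under the assumptions of \citet{zhao}, we reach accuracy $\epsilon$ with $O(\log(1/\epsilon))$ calls and $O(1/\epsilon)$ plays. (ii) With no smoothness or full-support assumption, we bound the expected Nash gap at every play $n$ by a multiple of
\[
\sum_a\min\Big\{\frac1{n^{2/3}},\ \frac1{n\pi_a^*},\ \frac1{n\delta_a}\Big\}
\]
(Theorem~\ref{thm:main}). The agents know neither $\pi^*$ nor $\delta$. The last term carries a factor $\log n$ in the version that makes only $O(\log n)$ calls. (iii) We show that each of the three terms is necessary (Theorem~\ref{thm:lower}).

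\paragraph{Related Work.} For smooth strongly monotone games, zeroth-order methods attain squared distance $\tilde O(n^{-1/2})$ \citep{ba,dong}. Gradient estimates of bounded variance give $O(1/n)$ \citep{nemirovski}, and geometrically growing batches then give linear convergence \citep{lei}. These results transfer to bandit feedback if a positive lower bound on the equilibrium probabilities is known, but not to boundary equilibria.

The closest results concern two-player zero-sum games with the entropy penalty. There, \citet{chen} obtain regularized Nash gap $O(1/n)$ with constants exponential in the inverse temperature, and \citet{fiegel} obtain KL divergence $O(d/n)$ with polynomial constants. For the entropy, our theorem gives Nash gap $O(d/n)$ with polynomial constants in multi-player general-sum games. \citet{ito} prove instance-dependent last-iterate bounds for unregularized zero-sum games with a unique pure equilibrium. Strongly convex regularization has also been studied in preference games \citep{lee} and symmetric congestion games \citep{michou}. For a single agent, \citet{berthet} obtain fast rates for empirical action frequencies when the optimum is interior or a strict vertex, and \citet{ji} study KL-regularized regret. We know of no earlier optimal last-iterate rates for general penalties and supports.

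Several of our tools are borrowed. Responding to discounted payoff estimates goes back to \citet{leslie} and \citet{coucheney}. The Fenchel coupling and variational stability come from \citet{mz}, and geometric batches from \citet{lei}. Our exploration bonus combines the Tsallis potential with a logarithm modeled on MOSS \citep{audibert}, and we control it by the self-bounding technique of \citet{zimmert}. \citet{fiegel} also use a common random seed to obtain last-iterate guarantees. The lower bounds adapt Assouad's method and the argument of \citet{lai}.

\section{Generalized Quantal Response Equilibrium}

\textbf{Notation.} Player $i\in[N]$ has a finite action set $A_i$, a utility $u_i$ with values in $[0,1]$, and a continuous convex penalty $f_i$ on $\Delta(A_i)$. Its perturbed utility is $\lambda_iu_i(\pi)-f_i(\pi_i)$. After dividing all perturbed utilities by $\max\{1,\lambda_1,\dots,\lambda_N\}$ and absorbing $\lambda_i$ into $u_i$, we may take $\lambda_i=1$.

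The index $a$ ranges over the disjoint union of the $A_i$, which has size $d$, and $\|\cdot\|$ is the Euclidean norm. Put $\Pi=\prod_i\Delta(A_i)$ and $f(\pi)=\sum_if_i(\pi_i)$, with $f=+\infty$ outside $\Pi$. For $a\in A_i$ let $G_a(\pi)=u_i(a,\pi_{-i})$, and let $L$ be a Lipschitz constant of $G$ on $\Pi$. Where $f_i$ is differentiable, write $F_a=G_a-\partial_af_i$. The Nash gap is
\[
\Gap(\pi)=\max_{s\in\Pi}\big\{\ip{G(\pi)}{s-\pi}-f(s)+f(\pi)\big\},
\]
the sum of the players' gains from deviating. A GQRE is a profile of gap zero, and a profile of gap $\epsilon$ is an $\epsilon$-GQRE.

\begin{assmpt}[Strong stability]\label{ass}
There are $\mu\in(0,1]$ and a GQRE $\pi^*$ such that $f$ is $\mu$-strongly convex and
\[
\ip{g-G(\pi)}{\pi-\pi^*}\ge\mu\|\pi-\pi^*\|^2\qquad\text{for all }\pi\in\Pi,\ g\in\partial f(\pi).
\]
\end{assmpt}

This is weaker than Assumptions 2.1 and 2.2 of \citet{zhao}. By compactness, those give $\mu\le1\le\beta$ with
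\begin{equation}\label{eq:smooth}
\ip{F(\pi)-F(\pi')}{\pi-\pi'}\le-\mu\|\pi-\pi'\|^2,\qquad\|F(\pi)-F(\pi')\|\le\beta\|\pi-\pi'\|.
\end{equation}
Varying one player at a time shows that $f$ is $\mu$-strongly convex. Since $\ip{F(\pi^*)}{\pi-\pi^*}\le0$, we also get $\ip{g-G(\pi)}{\pi-\pi^*}\ge-\ip{F(\pi)}{\pi-\pi^*}\ge\mu\|\pi-\pi^*\|^2$.

Assumption~\ref{ass} also holds for every strongly convex $f$ when $-G$ is monotone, as in constant-sum polymatrix games. Examples are the KL, $\chi^2$ and squared Hellinger divergences from the uniform distribution, with or without an added total variation term.

\medskip\noindent\textbf{Parameters of an equilibrium.} Set $\kappa=1+L/\mu$. The \emph{slack} of $a\in A_i$ is
\[
\delta_a=\min\Big\{1,\ \max_{a'\in A_i}F_{a'}(\pi^*)-F_a(\pi^*)\Big\}
\]
if $f_i$ is differentiable at $\pi_i^*$, and $\delta_a=0$ otherwise. In both cases $\delta_a\pi_a^*=0$. We call $a$ \emph{degenerate} if $\pi_a^*=\delta_a=0$. Finally, let $\nu\in[0,1]$ be such that $f(\pi)-\nu\sum_a\pi_a\log\pi_a$ is convex on $\Pi$. The value $\nu=0$ is always allowed.

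\medskip\noindent\textbf{Gap functions.} For a fixed $\eta>0$, \citet{zhao} measure progress by
\[
V(\pi)=\sum_i\Big(\eta\log\sum_{a\in A_i}\pi_ae^{F_a(\pi)/\eta}-\sum_{a\in A_i}\pi_aF_a(\pi)\Big).
\]
Our analysis uses $g^*=G(\pi^*)\in\partial f(\pi^*)$ and
\[
R(\pi)=f(\pi)-f(\pi^*)-\ip{g^*}{\pi-\pi^*}.
\]

\begin{lemma}[Comparison of gaps]\label{lem:gap}
Under Assumption~\ref{ass}, the following hold for all $\pi,s\in\Pi$.
\begin{enumerate}
\item If $g\in\partial f(\pi)$, then $f(s)-f(\pi)-\ip g{s-\pi}\ge\max\{\frac\mu2\|s-\pi\|^2,\ \nu\|\sqrt s-\sqrt\pi\|^2\}$.
\item $R(\pi)\ge\max\{\frac\mu2\|\pi-\pi^*\|^2,\ \nu\|\sqrt\pi-\sqrt{\pi^*}\|^2,\ \sum_a\delta_a\pi_a\}$.
\item $\Gap(\pi)\le\kappa^2R(\pi)$.
\item If $F$ is Lipschitz, then $V(\pi)\le C_V\Gap(\pi)$ for a constant $C_V$ independent of $\pi$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:gap}. Part 4 has no converse, because $V$ vanishes at every pure profile.

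\section{Computing a GQRE}

\textbf{Bandit feedback.} We use the simulator of \citet{zhao}. In call $t$ it draws $M_t$ independent action profiles from the product distribution $\pi_t$. For each of its own actions $a$, a player is told the number $M_t(a)$ of times $a$ was drawn and the total payoff $U_t(a)$ it earned. We also allow realized payoffs to be random in $[0,1]$, with mean $u_i$ and independent across plays. We write $\pi^{(n)}$ for the profile in use at the $n$th play, counting across calls.

\medskip\noindent\textbf{Algorithm design.} Each agent keeps a discounted average of payoff estimates and plays its quantal response to that average, with a concave bonus added. For $m\ge1$, the marginal bonus and the bonus are
\[
b_m(p)=\sqrt{\frac{\ell_m(p)}{mp}},\qquad B_m(p)=\int_0^pb_m(s)\,ds .
\]
Thus $b_m(p)$ is about the standard error for an action played with probability $p$ during $m$ plays. The penalty is never linearized, so it need not be smooth. An update costs one strongly convex program over the agent's own simplex.

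\begin{algorithm}[h]
\caption{Quantal response with an exploration bonus (player $i$)}\label{alg}
\begin{algorithmic}[1]
\STATE Set $m_1=1$ and $y_{1,a}=0$ for $a\in A_i$.
\FOR{$t=1,2,\dots$}
\STATE $\pi_{t,i}\leftarrow\arg\max_{s\in\Delta(A_i)}\ \sum_{a\in A_i}\big(y_{t,a}s_a+B_{m_t}(s_a)\big)-f_i(s)$
\STATE Submit $\pi_{t,i}$ and receive $M_t(a),U_t(a)$ for $a\in A_i$.
\STATE $\hat g_{t,a}\leftarrow1-\dfrac{M_t(a)-U_t(a)}{M_t\,\pi_{t,a}}$ and $y_{t+1,a}\leftarrow(1-\alpha_t)y_{t,a}+\alpha_t\hat g_{t,a}$ for $a\in A_i$
\STATE $m_{t+1}\leftarrow(1+\alpha_t\gamma_t)m_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The only tuning parameter is $\gamma_t$. We consider two schedules, and the last column defines a function used in the rate:
\[
\begin{array}{l|cccc}
&\alpha_t&M_t&\ell_m(p)&\Lambda(m)\\\hline
\text{batched}&\gamma_t&\lceil m_t\rceil&\log\big(e+1/(mp^3)\big)&\log(e+m)\\
\text{online}&\gamma_t/m_t&1&1&1
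\end{array}
\]
The online schedule runs on a common random clock. One number $\tau$ is drawn uniformly from $[1/2,1]$ at the start, and $\pi^{(n)}=\pi_{\lceil\tau n\rceil}$. Each iteration then lasts one or two plays, of which only the first is reported. Unreported plays still count toward $n$. The batched schedule needs no common randomness.

\medskip\noindent\textbf{Convergence rate.} With the convention $1/0=\infty$, define
\[
\rho(n)=\sum_a\min\Big\{\frac1{n^{2/3}},\ \frac1{n\pi_a^*},\ \frac{\Lambda(n)}{n(\delta_a+\nu)}\Big\}.
\]

\begin{theorem}[Last-iterate guarantee]\label{thm:main}
Let Assumption~\ref{ass} hold, let $\gamma_t\equiv\gamma\le\mu/(64\kappa^3)$, and put $C=3\cdot10^4\kappa^4/(\mu\gamma^4)$. Under either schedule, Algorithm~\ref{alg} satisfies
\[
\E\,\Gap(\pi^{(n)})\le C\rho(n)\qquad\text{for every }n\ge1,
\]
and the same bound holds for $\frac\mu2\E\|\pi^{(n)}-\pi^*\|^2$. The batched schedule has two further properties.
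\begin{enumerate}
\item $\E\,\Gap(\pi_T)\le C\rho\big((1+\gamma^2)^{T-1}\big)$ for every $T\ge1$, and $\pi_T\to\pi^*$ almost surely.
\item If $\gamma_t\in(0,1/2]$ is instead any nonincreasing sequence tending to $0$, then $\E\,\Gap(\pi^{(n)})=O(\gamma_n^{-3}\rho(n))$.
\end{enumerate}
\end{theorem}

\begin{proof}
Appendix~\ref{app:main} gives the full argument. The Lyapunov function is a Fenchel coupling plus a multiple of $R(\pi_t)$. The curvature of the bonus absorbs the unbounded variance of $\hat g_t$. The remaining noise and the bias of the bonus are each at most a small multiple of $R$ plus $O(\rho(m_t))$, and the negative drift pays for the multiple of $R$.
\end{proof}

In the setting of \citet{zhao} all $\pi_a^*$ are positive. By Lemma~\ref{lem:gap}, the batched schedule then gives
\[
\E V(\pi_T)=O\big((1+\gamma^2)^{-T}\big)\qquad\text{and}\qquad\E V(\pi^{(n)})=O(1/n).
\]
In general $\rho(n)\le d\,n^{-2/3}$. Under the online schedule, $\rho(n)=O(1/n)$ if no action is degenerate. If $\nu>0$, as for logit responses, then $\rho(n)\le d/(\nu n)$ under that schedule, however small the equilibrium probabilities are. By part 2, not knowing $\mu$ and $L$ costs only an arbitrarily slowly growing factor.

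\section{Lower Bounds}

\textbf{Games.} Fix any game satisfying \eqref{eq:smooth} whose utilities lie in $[1/3,2/3]$. For $\theta\in\mathbb R^d$ with $\|\theta\|_\infty\le1/6$, let $\mathcal G_\theta$ be the game in which a player's mean payoff is raised by $\theta_a$ whenever it plays $a$. Given the actions, payoffs are independent Bernoulli variables. This replaces $F$ by $F+\theta$, so $\mu$, $\beta$ and $L$ do not change. Write $\Gap_\theta$ and $\E_\theta$ for the gap and expectation in $\mathcal G_\theta$. The quantities $\pi^*$ and $\delta_a$ refer to $\mathcal G_0$.

A \emph{learning rule} chooses each $\pi^{(n)}\in\Pi$ from the past actions and payoffs of all players and from internal randomness. It may know everything except $\theta$.

\begin{theorem}[Lower bounds]\label{thm:lower}
There is $c>0$, depending only on $\mu$ and $\beta$, such that every learning rule satisfies the following.
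\begin{enumerate}
\item Let $S$ be a nonempty set of actions of slack zero. Suppose each $a\in S$ has a partner $a'\notin S$ of the same player with $\pi^*_{a'}>0$, and that the partners are distinct. Put $\rho_S(n)=\sum_{a\in S}\min\{n^{-2/3},1/(n\pi_a^*)\}$. Then for every $\epsilon\in(0,1/6]$,
\[
\limsup_{n\to\infty}\ \sup_{\|\theta\|_\infty\le\epsilon}\frac{\E_\theta\Gap_\theta(\pi^{(n)})}{\rho_S(n)}\ge c .
\]
\item If $\sum_{k\le n}\E_\theta\Gap_\theta(\pi^{(k)})=O(\sqrt n)$ for each $\theta$, then
\[
\limsup_{n\to\infty}\ n\,\E_0\Gap_0(\pi^{(n)})\ge c\sum_{a:\,0<\delta_a\le1/12}\frac1{\delta_a}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Together with Theorem~\ref{thm:main}, it determines the minimax rate over a small neighborhood of the game.

\emph{A degenerate action.} If $a$ is degenerate, take $S=\{a\}$. The local minimax rate is $\Theta(n^{-2/3})$. The factor $d$ is also needed. Take $u_i\equiv1/2$ and $f_i=\frac12\|\pi_i-\pi_i^*\|^2$, with $\pi_i^*$ uniform on half of $A_i$. Then $\mu=\beta=\kappa=1$ and $|S|=d/2$ is allowed, so the rate is $d\,n^{-2/3}$ up to absolute constants.

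\emph{No degenerate action.} Equilibria and slacks are continuous in $\theta$, so the online schedule has rate $O(1/n)$ uniformly near $\theta=0$. Part 1 matches this as soon as some player mixes. If $\pi^*$ is fully mixed and all $|A_i|\ge2$, let $S$ contain the $\lfloor|A_i|/2\rfloor$ least likely actions of each player. Then $\rho_S(n)\ge\frac13\sum_a1/(n\pi_a^*)$ for large $n$, so the dependence on $\pi^*$ is sharp. Part 2 shows that the terms $1/(n\delta_a)$ are also unavoidable.

\section{Conclusions}

A strongly stable GQRE can be learned independently at last-iterate rate $n^{-2/3}$, and at rate $1/n$ when no action is degenerate. Both rates are optimal. The lower bounds use noisy payoffs, and we claim none for deterministic payoffs, which a centralized learner could tabulate exactly. We have not optimized the polynomial dependence on $\kappa$ and $1/\mu$. We also leave open whether the factor $\log n$ in the slack terms can be removed while keeping $O(\log n)$ simulator calls.

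\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Throughout, put
\[
K=\frac{32\kappa}\mu,\qquad v_m(p)=\frac1{m\,\big(p+\nu+(mp)^{-1/2}\big)},\qquad v_m(0)=0 .
\]
On $[1,\infty)$, the function $\rho(m)$ is nonincreasing and $m\rho(m)$ is nondecreasing.

\subsection{The Bonus}

Under both schedules the bonus has the following properties.
\begin{itemize}
\item[(B1)] $\ell_m\ge1$. Also $\ell_m(p)\le2$ for $p\ge m^{-1/3}$, and $\ell_m(p)\le2\Lambda(m)$ for $p\ge1/m$.
\item[(B2)] $(m/m')\,b_m\le b_{m'}\le b_m$ for $m'\ge m$.
\item[(B3)] $B_m(p)\le6p\,b_m(p)$.
\item[(B4)] $B_m(x)+b_m(x)(p-x)-B_m(p)\ge b_m(x)(\sqrt p-\sqrt x)^2$ for $x>0$ and $p\ge0$.
\end{itemize}
Property (B1) is immediate. For (B2), concavity of $z\mapsto\log(e+z)$ gives $(m/m')\ell_m\le\ell_{m'}\le\ell_m$. For (B3), we have $\ell_m(zp)\le\ell_m(p)(1+3\log(1/z))$ when $z\le1$, and Cauchy--Schwarz gives $\int_0^1\sqrt{(1+3\log(1/z))/z}\,dz\le\sqrt{2\cdot14}<6$. For (B4), $\sqrt s\,b_m(s)$ is nonincreasing in $s$, so for either order of $p$ and $x$,
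\[
\int_x^p\big(b_m(x)-b_m(s)\big)ds\ge b_m(x)\int_x^p\big(1-\sqrt{x/s}\big)ds=b_m(x)(\sqrt p-\sqrt x)^2 .
\]

\begin{lemma}[Self-bounding]\label{lem:self}
For $\pi\in\Pi$ and $m\ge1$, each of $\sum_av_m(\pi_a)$ and $\sum_a\big(B_m(\pi_a)-B_m(\pi_a^*)\big)_+$ is at most $R(\pi)/(8\kappa)+20K\rho(m)$.
\end{lemma}

\begin{proof}
Fix $a$ and drop the subscript $m$. Write $p=\pi_a$, $z=\pi_a^*$, $\chi=\delta_a+\nu\le2$, and
\[
\phi_a=(p-z)^2+\chi(\sqrt p-\sqrt z)^2 .
\]
Since $\delta_az=0$, Lemma~\ref{lem:gap} gives $\sum_a\phi_a/K\le4R(\pi)/(\mu K)=R(\pi)/(8\kappa)$. It therefore suffices to bound $v(p)$ and $B(p)-B(z)$ by $\phi_a/K+20Kr$, where $r$ is each of the three terms in the minimum defining $\rho$. For $B(p)-B(z)$ we may assume $p\ge z$. Put $p_0=m^{-1/3}$, and note that $v(p)\le\sqrt{p/m}$.

\emph{The term $r=p_0^2$.} Since $p+(mp)^{-1/2}\ge p_0$, we have $v(p)\le p_0^2$. Also $b(p_0)\le\sqrt2p_0$, so (B3) gives
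\[
B(p)-B(z)\le B(p_0)+b(p_0)(p-z)\le9p_0^2+\phi_a/K+Kp_0^2/2 .
\]

\emph{The term $r=1/(mz)$.} By the first case we may assume $z\ge p_0$. Then
\[
B(p)-B(z)\le\sqrt{2r}\,(p-z)\le\phi_a/K+Kr/2 .
\]
If $p\ge z/2$, then $v(p)\le2r$. Otherwise $v(p)\le z\sqrt r\le2|p-z|\sqrt r\le\phi_a/K+Kr$.

\emph{The term $r=\Lambda/(m\chi)$, with $\chi>0$.} If $\nu\ge\chi/2$, then $v(p)\le2r$. Otherwise $\delta_a>0$, so $z=0$ and $v(p)\le\sqrt{p/m}\le\chi p/K+Kr/4$. Finally, (B1) and (B3) give
\[
B(p)-B(z)\le B(1/m)+\int_z^p\sqrt{\frac{2\Lambda}{ms}}\,ds\le\frac{6\sqrt{2\Lambda}}m+2\sqrt{\frac{2\Lambda}m}(\sqrt p-\sqrt z)\le17r+\frac{\phi_a}K+2Kr.\qedhere
\]
\end{proof}

\subsection{One Iteration}

Define
\[
q_t(s)=\ip{y_t}s-f(s)+\sum_aB_{m_t}(s_a),\qquad\Phi_t=q_t(\pi_t)-q_t(\pi^*)\ge0 .
\]
The profile $\pi_t$ maximizes $q_t$, and all its coordinates are positive. Otherwise, moving a fraction $\epsilon$ toward the uniform profile would lose $O(\epsilon)$ in the first two terms, by convexity of $f$, and would gain more in the third, since $b_m(0+)=\infty$.

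Fix $t$ with $\gamma_t\le\mu/(64\kappa^3)$. Drop the index $t$, write $\pi^+=\pi_{t+1}$, and let $\E_t$ denote expectation given the earlier iterations. Note that $\alpha\le\gamma$. By optimality, the vector $g$ with $g_a=y_a+b_m(\pi_a)$ lies in $\partial f(\pi)$. For $s\in\Pi$,
\begin{equation}\label{eq:breg}
q(\pi)-q(s)=\big[f(s)-f(\pi)-\ip g{s-\pi}\big]+\sum_a\big[B_m(\pi_a)+b_m(\pi_a)(s_a-\pi_a)-B_m(s_a)\big].
\end{equation}
Put $J=q(\pi)-q(\pi^+)$ and $c_a=\nu/2+b_m(\pi_a)$. Lemma~\ref{lem:gap} and (B4) give
\begin{equation}\label{eq:J}
J\ge\frac\mu2\|\pi^+-\pi\|^2,\qquad J\ge\sum_a\Big[\frac\mu4(\pi_a^+-\pi_a)^2+c_a\big(\sqrt{\pi_a^+}-\sqrt{\pi_a}\big)^2\Big].
\end{equation}

\begin{lemma}[Noise]\label{lem:noise}
The error $\xi=\hat g-G(\pi)$ satisfies $\E_t\xi=0$ and
\[
\E_t\big[\alpha\ip\xi{\pi^+-\pi}-J/4\big]\le\alpha\sum_av_m(\pi_a).
\]
\end{lemma}

\begin{proof}
Fix $a\in A_i$, and write $x=\pi_a$, $c=c_a$, $\sigma^2=1/(mx)$ and $w=4\alpha\xi_a$. The variable $1-\hat g_a$ is the average of $M$ independent copies of
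\[
Z=\mathbf 1\{i\text{ plays }a\}\,(1-\text{payoff of }i)/x .
\]
Here $Z\ge0$, $\E_tZ=1-G_a(\pi)$ and $\E_tZ^2\le1/x$. Hence $\E_t\xi_a=0$ and $\xi_a\le1$. Both schedules have $\alpha/M\le\gamma/m$, so $\E_tw^2\le16\alpha\gamma\sigma^2$. By \eqref{eq:J}, it suffices to prove $\E_tY\le4\alpha v_m(x)$ for
\[
Y=\sup_{p\ge0}\Big\{w(p-x)-\frac\mu4(p-x)^2-c(\sqrt p-\sqrt x)^2\Big\}.
\]

Dropping the last term gives $Y\le w^2/\mu$. If $w\le c/2$, we instead drop the middle term and substitute $h=\sqrt p-\sqrt x$ to get $Y\le\sup_h\{2w\sqrt x\,h-(c-w)h^2\}\le2w^2x/c$. Therefore
\begin{equation}\label{eq:Y}
x\,\E_tY\le\frac{16\alpha\gamma}{\mu m},\qquad c\,\E_tY\le\frac{32\alpha\gamma}m+\frac c\mu\,\E_t\big[w^2\mathbf 1\{w>c/2\}\big].
\end{equation}
We claim that the last term is at most $64\alpha\gamma/(\mu m)$. Under the online schedule it vanishes, because $w\le4\gamma/m$ and $c\ge m^{-1/2}$.

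Under the batched schedule, $w>c/2$ implies $\xi_a>2c$. The inequality $e^{-z}\le1-z+z^2/2$ for $z\ge0$ gives $\E_te^{\lambda(\E_tZ-Z)}\le e^{\lambda^2/(2x)}$ for $\lambda\ge0$. Since $M\ge m$, Chernoff's bound yields $\Prob_t(\xi_a>s)\le e^{-s^2/(2\sigma^2)}$ for $s\ge0$. Put $k=c^2/\sigma^2$. Integrating the tail,
\[
\E_t\big[\xi_a^2\mathbf 1\{\xi_a>2c\}\big]\le\sigma^2(4k+2)e^{-2k}\le4\sigma^2e^{-k}.
\]
Now $k\ge\ell_m(x)\ge\log(1/(mx^3))$, so $(c/x)^2=k/(mx^3)\le ke^k\le e^{2k}$. Thus $ce^{-k}\le x$, and the last term of \eqref{eq:Y} is at most $16\alpha^2\cdot4\sigma^2x/\mu=64\alpha\gamma/(\mu m)$. This proves the claim.

Adding the two bounds in \eqref{eq:Y} gives $(x+c)\E_tY\le112\alpha\gamma/(\mu m)$. Since $x+c\ge(x+\nu+\sigma)/2$ and $\gamma\le\mu/56$, we conclude that $\E_tY\le4\alpha v_m(x)$.
\end{proof}

\begin{lemma}[Drift]\label{lem:drift}
Let $W_t=\Phi_t+\alpha_t(1-\frac1{8\kappa})R(\pi_t)$. If $\gamma_t\le\mu/(64\kappa^3)$ and $\alpha_{t+1}\le\alpha_t$, then
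\[
\E_tW_{t+1}\le\Big(1-\frac{\alpha_t}\kappa\Big)W_t-\frac{\alpha_t}{2\kappa}R(\pi_t)+40\alpha_tK\rho(m_t).
\]
\end{lemma}

\begin{proof}
Let $\Gamma=B_{m_{t+1}}-(1-\alpha)B_m$. Since $m/m_{t+1}\ge1-\alpha$, (B2) gives $0\le\Gamma'\le\alpha b_m$. The update rule says that
\[
q_{t+1}(s)=(1-\alpha)q(s)+\alpha\big(\ip{\hat g}s-f(s)\big)+\sum_a\Gamma(s_a).
\]
Subtracting the values at $\pi^+$ and $\pi^*$ gives
\begin{equation}\label{eq:step}
\Phi_{t+1}+\alpha R(\pi^+)\le(1-\alpha)\Phi-\frac J2+\alpha\ip{\hat g-g^*}{\pi^+-\pi^*}+\alpha\sum_a\big(B_m(\pi_a^+)-B_m(\pi_a^*)\big)_+ .
\end{equation}
With $I=\ip{G(\pi)-g^*}{\pi-\pi^*}$, the inner product equals
\[
I+\ip{G(\pi)-g^*}{\pi^+-\pi}+\ip\xi{\pi-\pi^*}+\ip\xi{\pi^+-\pi}.
\]

For the first term, let $P=\ip{g-g^*}{\pi-\pi^*}$. Assumption~\ref{ass} gives $I\le L\|\pi-\pi^*\|^2\le(\kappa-1)(P-I)$, that is, $I\le(1-1/\kappa)P$. Taking $s=\pi^*$ in \eqref{eq:breg} shows that $P\le\Phi+R(\pi)$. Hence
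\[
I\le(1-1/\kappa)\big(\Phi+R(\pi)\big).
\]
For the second term, \eqref{eq:J} and $\alpha\le1/(32\kappa^3)$ give
\[
\alpha\ip{G(\pi)-g^*}{\pi^+-\pi}-\frac J4\le\frac{2\alpha^2L^2}\mu\|\pi-\pi^*\|^2\le4\alpha^2\kappa^2R(\pi)\le\frac\alpha{8\kappa}R(\pi).
\]
The third term has mean zero. Lemma~\ref{lem:noise} bounds the fourth together with the remaining $-J/4$.

Insert these bounds into \eqref{eq:step}, and apply Lemma~\ref{lem:self} at $\pi$ and at $\pi^+$. Since $\alpha_{t+1}\le\alpha$, we get
\[
\E_tW_{t+1}\le\Big(1-\frac\alpha\kappa\Big)\Phi+\alpha\Big(1-\frac3{4\kappa}\Big)R(\pi)+40\alpha K\rho(m).
\]
The lemma follows because $1-\frac3{4\kappa}\le(1-\frac\alpha\kappa)(1-\frac1{8\kappa})-\frac1{2\kappa}$ for $\alpha\le1/8$.
\end{proof}

\subsection{Solving the Recursion}

For every $t$,
\[
W_t\le\Phi_t+R(\pi_t)=\ip{y_t-g^*}{\pi_t-\pi^*}+\sum_a\big(B_{m_t}(\pi_{t,a})-B_{m_t}(\pi_a^*)\big).
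\]
Since $\E|\hat g_{t,a}|\le2$, every $w_t:=\E W_t/\rho(m_t)$ is finite. Moreover $W_1\le N+dB_1(1)\le10d$ and $\rho(1)\ge d/2$, so $w_1\le20$. We have $\rho(m_t)\le(1+\alpha_t\gamma_t)\rho(m_{t+1})$. Whenever Lemma~\ref{lem:drift} applies, it therefore gives
\begin{equation}\label{eq:w}
w_{t+1}\le\Big(1-\frac{\alpha_t}{2\kappa}\Big)w_t+80\alpha_tK\le\max\{w_t,\ 160\kappa K\}.
\end{equation}
For constant $\gamma$, it follows that $\E W_t\le160\kappa K\rho(m_t)$ for all $t$. Both $\Gap(\pi)$ and $\frac\mu2\|\pi-\pi^*\|^2$ are at most $\kappa^2R(\pi)$, so it remains to bound $\E R$.

\medskip\noindent\textbf{Batched schedule.} Here $W_t\ge\frac78\gamma R(\pi_t)$, so
\[
\E R(\pi_t)\le\frac{6000\kappa^2}{\mu\gamma}\rho(m_t),\qquad m_t=(1+\gamma^2)^{t-1}.
\]
The right side is summable in $t$, so $R(\pi_t)\to0$ almost surely. This proves part 1. If play $n$ belongs to call $t$, then $n\le2\sum_{s\le t}m_s\le3m_t/\gamma^2$. Hence $\rho(m_t)\le3\rho(n)/\gamma^2$, which gives the main bound.

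For part 2, \eqref{eq:w} holds for all large $t$, so $\sup_tw_t<\infty$ and $\E R(\pi_t)=O(\rho(m_t)/\gamma_t)$. For $s\le t$ we have $m_s\le m_t(1+\gamma_t^2)^{s-t}$. If play $n$ belongs to call $t$, then $n\le3m_t/\gamma_t^2$ as before, and $\E R(\pi^{(n)})=O(\gamma_t^{-3}\rho(n))$. Finally $t\le n$, so $\gamma_t\ge\gamma_n$.

\medskip\noindent\textbf{Online schedule.} Here $m_t=1+(t-1)\gamma^2\in[\gamma^2t,\,t]$, so $\gamma/t\le\alpha_t\le1/(\gamma t)$. Put $s=\lceil n/2\rceil$ and sum Lemma~\ref{lem:drift} over $s\le t\le n$:
\[
\frac\gamma{2\kappa n}\sum_{t=s}^n\E R(\pi_t)\le\E W_s+40K\rho(m_s)\sum_{t=s}^n\alpha_t\le K\rho(m_s)\Big(160\kappa+\frac{80}\gamma\Big)\le\frac{83K}\gamma\rho(m_s).
\]
The sequence $(\pi_t)$ is independent of $\tau$. The index $\lceil\tau n\rceil$ lies in $\{s,\dots,n\}$ and takes each value with probability at most $2/n$. Since $\rho(m_s)\le2\rho(n)/\gamma^2$,
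\[
\E R(\pi^{(n)})\le\frac2n\sum_{t=s}^n\E R(\pi_t)\le\frac{664\kappa K}{\gamma^4}\rho(n)\le\frac C{\kappa^2}\rho(n).
\]
This completes the proof of Theorem~\ref{thm:main}.\qed

\section{Gap Function Analysis}\label{app:gap}

We prove the four parts of Lemma~\ref{lem:gap} in order.

\medskip\noindent\textbf{Part 1.} The first bound is strong convexity. For the second, let $\nu>0$, $h(\pi)=\sum_a\pi_a\log\pi_a$ and $s_\epsilon=\pi+\epsilon(s-\pi)$. Convexity of $f-\nu h$, together with $f(s_\epsilon)-f(\pi)\ge\epsilon\ip g{s-\pi}$, gives
\[
f(s)-f(\pi)-\ip g{s-\pi}\ge\nu\Big(h(s)-h(\pi)-\frac{h(s_\epsilon)-h(\pi)}\epsilon\Big).
\]
As $\epsilon\downarrow0$, the bracket tends to $\sum_i\KL(s_i\|\pi_i)$, which is at least $\|\sqrt s-\sqrt\pi\|^2$.

\medskip\noindent\textbf{Part 2.} The first two bounds are part 1 at $\pi^*$ with $g=g^*$. Each player's contribution to $R$ is nonnegative. If $f_i$ is differentiable at $\pi_i^*$, convexity shows that this contribution is at least $\sum_{a\in A_i}F_a(\pi^*)(\pi_a^*-\pi_a)\ge\sum_{a\in A_i}\delta_a\pi_a$.

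\medskip\noindent\textbf{Part 3.} With $r=\|\pi-\pi^*\|$,
\begin{align*}
\Gap(\pi)&=R(\pi)+\max_{s\in\Pi}\big\{\ip{G(\pi)-g^*}{s-\pi}-R(s)\big\}\\
&\le R(\pi)+Lr^2+\max_{z\ge0}\Big\{Lrz-\frac\mu2z^2\Big\}\le\Big(1+\frac{2L}\mu+\frac{L^2}{\mu^2}\Big)R(\pi).
\end{align*}

\medskip\noindent\textbf{Part 4.} For $a\in A_i$ let $Z_a=F_a(\pi)-\sum_{a'\in A_i}\pi_{a'}F_{a'}(\pi)$, and put $Q=\sum_a\pi_aZ_a^2$. Choose $D>0$, independent of $\pi$, that bounds all $|Z_a|$ and the Lipschitz constant of $F$. Using $\log z\le z-1$ and Taylor's theorem,
\[
V(\pi)\le\eta\sum_a\pi_a\big(e^{Z_a/\eta}-1-Z_a/\eta\big)\le\frac{e^{D/\eta}}{2\eta}Q .
\]
The vector $s_a=\pi_a(1+Z_a/D)$ lies in $\Pi$. Hence $\Gap(\pi)\ge\ip{F(\pi)}{s-\pi}-\frac D2\|s-\pi\|^2\ge Q/(2D)$, and we may take $C_V=(D/\eta)e^{D/\eta}$.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $\pi^\theta$ be the unique GQRE of $\mathcal G_\theta$. We first record three facts.

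Adding the variational inequalities of $\pi^*$ and $\pi^\theta$ and using \eqref{eq:smooth} gives
\begin{equation}\label{eq:sens}
\mu\|\pi^\theta-\pi^*\|^2\le\ip\theta{\pi^\theta-\pi^*},\qquad\text{so}\qquad\|\pi^\theta-\pi^*\|\le\|\theta\|/\mu .
\end{equation}

Next, $\Gap_\theta(\pi)\ge\ip{F(\pi)+\theta}{s-\pi}-\frac\beta2\|s-\pi\|^2$ for all $s\in\Pi$. Taking $s=\pi+(\mu/\beta)(\pi^\theta-\pi)$ and using \eqref{eq:smooth},
\begin{equation}\label{eq:growth}
\Gap_\theta(\pi)\ge\frac\mu\beta\ip{F(\pi^\theta)+\theta}{\pi^\theta-\pi}+\frac{\mu^2}{2\beta}\|\pi-\pi^\theta\|^2 .
\end{equation}
The inner product is nonnegative, and for $\theta=0$ it is at least $\sum_a\delta_a\pi_a$.

Finally, let $\Prob_\theta$ be the joint law of the rule's randomness and the first $n$ plays, and let $T_a$ count the uses of $a$ in those plays. Bernoulli laws with means $p,q\in[1/6,5/6]$ have KL divergence at most $(p-q)^2/(q(1-q))\le8(p-q)^2$. If $\theta$ and $\theta'$ differ only in coordinate $a$, the chain rule therefore gives
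\begin{equation}\label{eq:kl}
\KL(\Prob_\theta\|\Prob_{\theta'})\le8(\theta_a-\theta_a')^2\,\E_\theta T_a .
\end{equation}

\subsection{Proof of Part 1}

Put $\zeta=\mu^2/(80\beta^2)$ and $c=\zeta^4\mu^2/(2\beta)$. Suppose the claim fails. By \eqref{eq:growth}, there is $k_0$ such that
\begin{equation}\label{eq:hyp}
\E_\theta\|\pi^{(k)}-\pi^\theta\|^2\le\zeta^4\rho_S(k)\qquad\text{for all }k\ge k_0\text{ and }\|\theta\|_\infty\le\epsilon .
\end{equation}
Take $n$ large. For $a\in S$ let $h_a=\zeta\min\{n^{-1/3},(n\pi_a^*)^{-1/2}\}$, and draw $\theta_a=\pm h_a$ with independent fair signs. Set $\theta_a=0$ outside $S$. Then $\|\theta\|_\infty\le\epsilon$ and $\|\theta\|^2=D^2:=\zeta^2\rho_S(n)$. Below, $\E$ also averages over $\theta$.

\emph{Step 1: the equilibrium is correlated with $\theta$.} Let $X=F(\pi^\theta)-F(\pi^*)$. By \eqref{eq:sens}, every partner $a'$ has $\pi^\theta_{a'}>0$ once $n$ is large. Thus $F_a(\pi^\theta)+\theta_a\le F_{a'}(\pi^\theta)$ for $a\in S$. Since $F_a(\pi^*)=F_{a'}(\pi^*)$, this says that $\theta_a\le X_{a'}-X_a$. The pairs are disjoint, so
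\[
\sum_a(\theta_a)_+^2\le2\|X\|^2\le2\beta^2\|\pi^\theta-\pi^*\|^2\le\frac{2\beta^2}\mu\ip\theta{\pi^\theta-\pi^*}.
\]
The left side has mean $D^2/2$. Hence
\begin{equation}\label{eq:corr}
\E\ip\theta{\pi^\theta-\pi^*}\ge\frac{\mu D^2}{4\beta^2}.
\end{equation}

\emph{Step 2: the rule collects few samples.} Let $z=\frac1n\sum_{k\le n}\E\pi^{(k)}-\pi^*$, so that $\E T_a=n(\pi_a^*+z_a)$. We have $\rho_S(k)\le(n/k)\rho_S(n)$ for $k\le n$, and $D\ge\zeta n^{-1/2}$. By \eqref{eq:sens} and \eqref{eq:hyp},
\[
\|z\|\le\frac D\mu+\frac{\zeta D}n\sum_{k\le n}\sqrt{\frac nk}+O(1/n)\le\frac{4D}\mu
\]
for large $n$. Since $n\pi_a^*h_a^2\le\zeta^2$, $nh_a^3\le\zeta^3$ and $\zeta\le\mu/4$,
\begin{equation}\label{eq:info}
\sum_{a\in S}h_a^4\,\E T_a\le\zeta^2D^2+\zeta^3D\|z\|\le2\zeta^2D^2 .
\end{equation}

\emph{Step 3: the played profile is nearly uncorrelated with $\theta$.} Let $Z=\pi^{(n)}-\pi^*$. By \eqref{eq:sens} and \eqref{eq:hyp}, $\E\|Z\|^2\le(\zeta D+D/\mu)^2\le4D^2/\mu^2$. Let $\theta'$ be $\theta$ with the sign of coordinate $a$ reversed, and let $p,p'$ be densities of $\Prob_\theta,\Prob_{\theta'}$. Write $p-p'=(\sqrt p+\sqrt{p'})(\sqrt p-\sqrt{p'})$. Cauchy--Schwarz and $\int(\sqrt p-\sqrt{p'})^2\le\KL(\Prob_\theta\|\Prob_{\theta'})$ give
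\[
|\E_\theta Z_a-\E_{\theta'}Z_a|^2\le2\big(\E_\theta Z_a^2+\E_{\theta'}Z_a^2\big)\KL(\Prob_\theta\|\Prob_{\theta'}).
\]
Averaging over $\theta$ and using \eqref{eq:kl},
\[
\E[\theta_aZ_a]\le\frac{h_a}2\sqrt{4\,\E Z_a^2\cdot32h_a^2\,\E T_a}\le6h_a^2\sqrt{\E Z_a^2\;\E T_a}.
\]
Summing over $S$ with Cauchy--Schwarz and \eqref{eq:info} gives $\E\ip\theta Z\le6\cdot\sqrt2\,\zeta D\cdot2D/\mu\le17\zeta D^2/\mu$.

By \eqref{eq:hyp} we also have $\E\ip\theta{\pi^\theta-\pi^{(n)}}\le\zeta D^2$. Adding the last two bounds,
\[
\E\ip\theta{\pi^\theta-\pi^*}\le\frac{18\zeta D^2}\mu=\frac{9\mu D^2}{40\beta^2},
\]
which contradicts \eqref{eq:corr}.\qed

\subsection{Proof of Part 2}

Fix $a$ with $0<\delta_a\le1/12$. Let $\theta_a=2\delta_a$, and let all other coordinates of $\theta$ be zero. Then $\pi_a^\theta>0$. Otherwise $\pi^\theta$ would also be an equilibrium of $\mathcal G_0$, and hence equal to $\pi^*$. That is impossible, since at $\pi^*$ the action $a$ is the unique maximizer of $F+\theta$ among its player's actions.

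Let $\mathcal E$ be the event that $\frac1n\sum_{k\le n}\pi_a^{(k)}\ge\pi_a^\theta/2$. The hypothesis, \eqref{eq:growth} and Markov's inequality give $\Prob_0(\mathcal E)+\Prob_\theta(\mathcal E^c)=O(n^{-1/2})$. The Bretagnolle--Huber inequality \citep[Theorem 14.2]{ls} states that this sum is at least $\frac12\exp(-\KL(\Prob_0\|\Prob_\theta))$. With \eqref{eq:kl}, we obtain $\E_0T_a\ge\log n/(64\delta_a^2)-O(1)$. By \eqref{eq:growth},
\[
\sum_{k\le n}\E_0\Gap_0(\pi^{(k)})\ge\frac\mu\beta\sum_a\delta_a\,\E_0T_a\ge\frac{\mu\log n}{64\beta}\sum_{a:\,0<\delta_a\le1/12}\frac1{\delta_a}-O(1).
\]
Since $\sum_{k\le n}1/k\sim\log n$ and $c\le\mu/(64\beta)$, the claim follows.\qed

\end{document}
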